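# On the Nonconvergence of Bayesian Beliefs under Feedback: A Lower Bound for Every Prior in a Two-Parameter Demand Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian seller chooses prices from an interval and observes whether a sale occurs. Demand is linear, logit or probit, with an unknown parameter θ in a compact rectangle. On a fixed infinite schedule, containing N(t) of the first t dates, she must experiment with the two extreme prices in turn. Sample frequencies therefore identify θ under every pricing policy. We show that a prior which is consistent at every θ under every policy exists if and only if N(t)/log t → ∞. When this condition fails, *every* full-support prior has almost surely nonconvergent posteriors for a residual set of (policy, θ) pairs. If liminf N(t)/log t = 0, the posteriors generically concentrate, infinitely often, near every demand curve that crosses the true one.

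The policy can be taken to be myopically optimal for a sequence of continuous losses, which must depend on the prior. We also give a single two-armed bandit, with linked arms and a noncompact parameter set, in which optimal actions and beliefs generically fail to converge for every full-support prior.

## 1. INTRODUCTION

In the learning models of Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), and Kiefer and Nyarko (1989), an agent's beliefs determine her actions, and her actions determine what she observes. The martingale convergence theorem shows that her beliefs converge for almost every parameter value, as measured by her own prior.

Feldman (1990), extending Freedman (1965), showed that the exceptions can be topologically large. With i.i.d. observations in an infinite outcome space, posteriors wander for a residual set of (parameter, prior) pairs. Two features of that theorem suggest a remedy: the parameter is infinite dimensional, and the conclusion concerns generic priors only. Feldman accordingly proposed that, where consistent estimators exist, modellers should use priors that are consistent at every parameter value. He left open whether such priors exist when learning is endogenous.

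This paper shows that with feedback both features can be removed. Our model has two parameters and two outcomes, and scheduled experiments make one elementary estimator consistent under all policies. Let N(t) count the experiments through date t. Unless N(t)/log t → ∞, every full-support prior has nonconvergent posteriors for a residual set of (policy, parameter) pairs. If N(t)/log t → ∞, the uniform prior is always consistent. Thus, to be safe under all policies, an estimator needs only N(t) → ∞, while a Bayesian needs N(t)/log t → ∞ whatever her prior.

The closest earlier results concern least squares, which corresponds to Gaussian errors with a Gaussian or flat prior. Sternby (1977) proved consistency under feedback for almost every parameter when information diverges. Nassiri-Toussi and Ren (1994) showed that the null set on which the estimates diverge can be nonempty. Lai and Wei (1982) proved consistency at every parameter when the least eigenvalue of the design matrix outgrows the logarithm of the greatest, and gave a counterexample at the boundary. Our sufficient condition is an analogue of theirs.

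The contribution here is necessity for all priors, including singular and purely atomic ones. It cannot follow from lower bounds that apply to all estimators, such as those of Khamaru et al. (2021) and Lattimore (2023), because a consistent estimator is available. In this respect it resembles the high-dimensional example of Robins and Ritov (1997), where inference that ignores the design cannot be uniformly consistent. The failure here is pointwise and occurs in two dimensions.

The proof starts from the observation, due to McLennan (1984) and developed by Harrison, Keskin and Zeevi (2012), that a price at which two demand curves cross cannot distinguish them. We charge the price at which the posterior average of a *set* of false curves crosses the true curve. The likelihood of that set, relative to the truth, then stays exactly constant. The main work is to show that, for any prior and Lebesgue almost every true curve, the likelihood of everything away from that set decays polynomially.

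Section 3 proves the main results. Section 4 treats myopically optimizing sellers, and Section 5 gives the bandit example. The main estimate is proved in the Appendix.

## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Conventions*

$P(\Theta)$ denotes the Borel probability measures on Θ, with weak convergence ⇒. The point mass at θ is $\delta_\theta$. A set is *residual* if it contains a countable intersection of dense open sets. We write $u_+=\max(u,0)$. The letters $c,C$ denote positive constants that depend only on the primitives $F$ and Θ defined below, and may change from line to line.

### 2.2. *A Standard Martingale Inequality*

**LEMMA 2.1.** *Let $e_s$ be martingale differences with $|e_s|\le K$. Let $h_s$ be predictable with $|h_s|\le1$, and put $J_t=\sum_{s\le t}h_s^2$. For $\lambda>0$, outside an event of probability at most $2(1+\log_2(T+1))e^{-\lambda}$,*
$$\Big|\sum_{s\le t}h_se_s\Big|\le(1+K^2)\sqrt{\lambda(1+J_t)}\qquad\text{for all }t\le T.$$

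*Proof.* By Hoeffding's lemma, $\exp(u\sum_{s\le t}h_se_s-u^2K^2J_t/2)$ is a supermartingale. It ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Apply this with $u=\pm(\lambda2^{-j})^{1/2}$ for the integers $0\le j\le\log_2(T+1)$. Given $t$, use the $j$ for which $2^j\le1+J_t<2^{j+1}$. ■

## 3. GENERIC NONCONVERGENCE WITH SPARSE EXPERIMENTATION

### 3.1. *Assumptions and Results*

Prices are normalized to lie in $[0,1]$. The parameter set $\Theta\subset\mathbf R^2$ is a product of two nondegenerate compact intervals. We identify $\theta=(\theta_0,\theta_1)$ with the affine function $\theta(x)=(1-x)\theta_0+x\theta_1$, and put $\|\theta\|=\max(|\theta_0|,|\theta_1|)$.

At date $t=1,2,\dots$ the seller charges $x_t$ and observes $y_t\in\{0,1\}$. Given the past, $y_t=1$ with probability $F(\theta(x_t))$. Here $F$ is a known $C^2$ map into $(0,1)$, defined on a compact interval containing all the values $\theta(x)$. We assume that $F'>0$, and that $f_1=\log F$ and $f_0=\log(1-F)$ have strictly negative second derivatives. The linear, logit and probit models qualify. Let $K\ge1$ bound $|f_0'|$ and $|f_1'|$.

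Fix an infinite set of *experiment dates*, at which the price is alternately 0 and 1. The other dates are *free*. Let $N(t)$ be the number of experiments through date $t$, and put
$$\gamma=\liminf_{t\to\infty}N(t)/\log t\in[0,\infty].$$

A *policy* π specifies $x_t$ at each free date as a function of $y_1,\dots,y_{t-1}$. The set Π of policies is a countable product of copies of $[0,1]$, so it is compact and metrizable. The law of the outcomes is $P^\pi_\theta$, with expectation $E^\pi_\theta$. Under every policy, the sale frequencies in the two kinds of experiment converge a.s. to $F(\theta_0)$ and $F(\theta_1)$.

Given a prior $\mu\in P(\Theta)$, the posterior is
$$\mu_t(d\zeta)\ \propto\ \exp\Big(\sum_{s\le t}f_{y_s}(\zeta(x_s))\Big)\mu(d\zeta).$$
The seller's model is correct, and she knows the policy. The set of curves that cross θ is
$$\Gamma(\theta)=\{\eta\in\Theta:(\eta_0-\theta_0)(\eta_1-\theta_1)<0\}.$$

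**THEOREM 3.1.** *Suppose $\gamma<\infty$, and let μ be any prior with full support. For a residual set of $(\pi,\theta)\in\Pi\times\Theta$, the following hold $P^\pi_\theta$ a.s.*

*(i) The sequence $\{\mu_t\}$ does not converge, although $\delta_\theta$ is one of its limit points.*

*(ii) If $\gamma=0$, then $\delta_\eta$ is a limit point for every η in the closure of $\Gamma(\theta)$.*

The next result shows that the condition $\gamma<\infty$ is sharp. It also shows that, for interior θ, no other point masses could appear in (ii).

**PROPOSITION 3.2.** *Let μ have full support. For every $(\pi,\theta)$, the following hold $P^\pi_\theta$ a.s.*

*(i) Every limit point of $\{\mu_t\}$ is carried by $\{\zeta:(\zeta_0-\theta_0)(\zeta_1-\theta_1)\le0\}$.*

*(ii) If π eventually alternates between 0 and 1 at the free dates, then $\mu_t\Rightarrow\delta_\theta$.*

*(iii) If $\gamma=\infty$ and μ is at least a positive multiple of Lebesgue measure, then $\mu_t\Rightarrow\delta_\theta$.*

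An everywhere consistent prior must have full support, so the two results give:

**COROLLARY 3.3.** *There is a prior with $\mu_t\Rightarrow\delta_\theta$, $P^\pi_\theta$ a.s., for all $(\pi,\theta)\in\Pi\times\Theta$ if and only if $N(t)/\log t\to\infty$.*

### 3.2. *Proof of Proposition 3.2*

For a given true value θ, define the likelihood ratio $L_t$ by
$$\log L_t(\zeta)=\sum_{s\le t}\big[f_{y_s}(\zeta(x_s))-f_{y_s}(\theta(x_s))\big].$$
Put $Q_t(\zeta)=\sum_{s\le t}(\zeta(x_s)-\theta(x_s))^2$. Almost surely, for all large $t$ and all ζ,
$$-CQ_t(\zeta)-C\log t\le\log L_t(\zeta)\le-cQ_t(\zeta)+C\log t.\tag{3.1}$$

To see this, expand about θ. The second-order term lies between $-CQ_t$ and $-cQ_t$. The scores $f'_{y_s}(\theta(x_s))$ are bounded martingale differences. Apply Lemma 2.1 with $\lambda=4\log t$ at the $O(t^2)$ points of a $1/t$-net of Θ. By Borel–Cantelli, the first-order term is eventually at most $C\sqrt{(1+Q_t)\log t}$ in absolute value at all these points. This gives (3.1) on the net. It extends to Θ because $\log L_t$ and $Q_t$ are $Ct$-Lipschitz.

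Integrating the lower bound over arbitrarily small balls about θ gives $\int L_t\,d\mu\ge e^{-o(t)}$. Hence $\mu_t(\{Q_t\ge\delta t\})\to0$ for each $\delta>0$. Part (i) follows because $Q_t(\zeta)\ge t\min_x(\zeta(x)-\theta(x))^2$. Part (ii) follows because in that case $Q_t(\zeta)\ge(t/2-O(1))\|\zeta-\theta\|^2$.

In (iii), integrating over the ball of radius $1/t$ gives $\int L_t\,d\mu\ge t^{-C}$ for large $t$. Since $Q_t(\zeta)\ge\lfloor N(t)/2\rfloor\|\zeta-\theta\|^2$, the posterior probability of $\{\|\zeta-\theta\|\ge\rho\}$ is at most $t^C\exp(-c\rho^2\lfloor N(t)/2\rfloor)$, which tends to zero. ■

### 3.3. *Regular Parameters and Balancing Prices*

If η and ζ have different slopes, let $\chi(\eta,\zeta)\in\mathbf R$ be the zero of $\eta-\zeta$. Otherwise put $\chi(\eta,\zeta)=\infty$. Define
$$D_\theta(h)=(\mu\times\mu)\{(\eta,\zeta):\eta\in\Gamma(\theta),\ |\chi(\eta,\zeta)-\chi(\eta,\theta)|\le h\}.$$
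This measures how often two draws from the prior are nearly collinear with θ. Call θ *regular* for μ if $D_\theta(h)=O(h\log^2(1/h))$ as $h\to0$.

**LEMMA 3.4.** *For any prior, Lebesgue almost every θ is regular. If the prior has a bounded density, every θ is regular.*

*Proof.* Let $d$ be the diameter of Θ. Fix η and write $\zeta(x)=\eta(x)+b(x-z)$. The map $(b,z)\mapsto\zeta$ has Jacobian $|b|$, and $|b|\le2d$ for $\zeta\in\Theta$. So for each interval $I$, the set $\{\zeta\in\Theta:\chi(\eta,\zeta)\in I\}$ has area at most $4d^2|I|$. This proves the second claim.

Applying the same bound to the variable θ gives $\int D_\theta(h)\,d\theta\le8d^2h$. Therefore $\sum_kk^{-2}2^kD_\theta(2^{-k})$ is finite almost everywhere. The first claim follows because $D_\theta$ is monotone. ■

A *decoy* for θ is a continuous function $w:\Theta\to[0,1]$, not identically zero, whose support $G$ lies in $\Gamma(\theta)$ and has two properties:

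- the slope of $\eta-\theta$ has the same sign σ for all $\eta\in G$;
- for each $\eta\in G$, the function $\sigma[F(\eta(x))-F(\theta(x))]$ is strictly increasing on the interval spanned by $\{\chi(\eta',\theta):\eta'\in G\}$.

At $x=\chi(\eta,\theta)$ this function has a positive derivative. Both properties therefore hold when $G$ is a small enough neighborhood of a point of $\Gamma(\theta)$. In particular, every open set meeting $\Gamma(\theta)$ contains the support of a decoy.

For a full-support prior, the *balancing price* at date $t$ is the solution $x$ of
$$\int[F(\eta(x))-F(\theta(x))]\,w(\eta)\,\mu_{t-1}(d\eta)=0.\tag{3.2}$$
It exists and is unique. Indeed, σ times the left side is continuous, negative below the interval just described, positive above it, and strictly increasing on it.

**PROPOSITION 3.5.** *For each $m\ge1$ there is $\varepsilon=\varepsilon(m)>0$, depending only on $m$, $F$ and Θ, with the following property. Let μ have full support, let θ be regular, and let $w$ be a decoy for θ with support $G$. Put $r=\max_{\eta\in G}\|\eta-\theta\|$. Let $W\subset\Theta$ be a Borel set with*
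$$m^{-1}\le\|\zeta-\eta\|/\|\theta-\eta\|\le m\qquad(\eta\in G,\ \zeta\in W).\tag{3.3}$$
*Then, for all sufficiently large $T$,*
$$P^\pi_\theta\big(\mu_t(W)\le T^{-\varepsilon}\text{ for all }t\in[T/2,T]\big)\ge1-T^{-\varepsilon}$$
*for every policy that charges the balancing price at all dates $t\le T$ outside a nonrandom set of at most $\varepsilon\log T/(Kr)$ dates.*

*Proof.* See the Appendix. ■

It matters that ε does not depend on $r$. By placing the decoy close to θ, we can tolerate any fixed multiple of $\log T$ experiments.

### 3.4. *Proof of Theorem 3.1*

The category argument follows Freedman (1965), with the policy varying in place of the prior. For a function $g(\theta,\zeta)$ and an integer $k\ge1$, put
$$O(g,k)=\bigcup_{t\ge k}\Big\{(\pi,\theta):E^\pi_\theta\int g(\theta,\zeta)\,\mu_t(d\zeta)<1/k\Big\}.$$
We use countably many functions $g$, each paired with an open set $U_g\subset\Theta$.

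(A) $g=\|\zeta-\theta\|$, with $U_g=\Theta$.

(B) $g=(1-\|\zeta-\theta\|/\rho)_+$, for each rational $\rho>0$ with $5\rho K\gamma<\varepsilon(2)$. Here $U_g$ consists of the points farther than $5\rho$ from the boundary of the rectangle.

(C) Only when $\gamma=0$: $g=1_{\Theta\setminus V}(\zeta)$, for each $V$ in a countable base of Θ. Here $U_g=\{\theta:V\cap\Gamma(\theta)\ne\emptyset\}$.

Each expectation is a finite sum of continuous functions of $(\pi,\theta)$, so $O(g,k)$ is open. We claim the following.

*Extension property.* Given π, a date $n$ and a nonempty open set $U\subset U_g$, there are $\theta\in U$ and a policy $\pi'$, equal to π through date $n$, such that $\liminf_tE^{\pi'}_\theta\int g\,d\mu_t=0$.

In case (A), alternate between 0 and 1 at the free dates after $n$, and use Proposition 3.2(ii).

In the other cases choose a regular $\theta\in U$. Let $\pi'$ charge the balancing price at all free dates after $n$, for the following decoy.

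In case (B), take $G$ inside the closed ball of radius ρ about $\theta+(-4\rho,4\rho)$, and let $W$ be the closed ball of radius ρ about θ. Then (3.3) holds with $m=2$, and $r\le5\rho$.

In case (C), take $G\subset V$ and $W=\Theta\setminus V$. By compactness, (3.3) holds for some $m$.

In both cases $g\le1_W$ and $\gamma<\varepsilon(m)/(Kr)$. Hence $n+N(T)\le\varepsilon(m)\log T/(Kr)$ for infinitely many $T$. Proposition 3.5, applied at these $T$, proves the extension property.

A basic open subset of Π restricts only finitely many dates. So $O(g,k)$ is dense in $\Pi\times U_g$, and $(\Pi\times U_g)\setminus O(g,k)$ is nowhere dense. Remove these countably many sets, together with the pairs whose θ is on the boundary of the rectangle. What remains is residual. For each remaining pair and each $g$ with $\theta\in U_g$, Fatou's lemma gives
$$\liminf_t\int g\,d\mu_t=0\qquad P^\pi_\theta\text{ a.s.}$$

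By (A), $\delta_\theta$ is a limit point. By (B) with small ρ, it is not the limit. This proves (i). When $\gamma=0$, (C) gives $\limsup_t\mu_t(V)=1$ for every basic $V$ meeting $\Gamma(\theta)$, which proves (ii). ■

## 4. AN APPLICATION: OPTIMIZING SELLERS

### 4.1. *Myopically Optimal Policies*

Suppose that at each free date the seller minimizes $\int\ell_t(x,\eta)\,\mu_{t-1}(d\eta)$, where $\ell_t$ is a continuous loss on $[0,1]\times\Theta$. She still observes only $y_t$. We call the resulting policy *myopic*.

Given θ and a decoy $w$, consider the loss
$$\ell(x,\eta)=\sigma w(\eta)\int_0^x[F(\eta(z))-F(\theta(z))]\,dz.\tag{4.1}$$
The derivative of the expected loss is σ times the left side of (3.2). Its unique minimizer is therefore the balancing price. For linear demand, (4.1) is a weighted quadratic loss in $x-\chi(\eta,\theta)$, up to a term free of $x$.

**THEOREM 4.1.** *Let μ have full support, and let θ be a regular interior point of Θ.*

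*(i) If $\gamma<\infty$, there is a time-invariant continuous loss whose unique myopic policy satisfies $P^\pi_\theta(\mu_t\Rightarrow\delta_\theta)=0$.*

*(ii) If $N(t)=o(\log t)$ and $V$ is an open set meeting $\Gamma(\theta)$, there is such a loss for which $\mu_t(V)\to1$, $P^\pi_\theta$ a.s.*

*Proof.* Use (4.1), with the decoy and the set $W$ of case (B) for (i), and those of case (C) for (ii). In (i), Proposition 3.5 applies for infinitely many $T$, so $\liminf_t\mu_t(W)=0$ a.s. In (ii) it applies for all large $T$. Take $T=2^k$ and use Borel–Cantelli. ■

**THEOREM 4.2.** *Suppose $\gamma<\infty$, and let μ have full support. There is a nonrandom sequence of continuous losses, depending on μ, whose unique myopic policy satisfies the conclusions of Theorem 3.1 for a residual set of θ.*

*Proof.* List all triples $(g,k,U)$, with $g$ as in Section 3.4 and $U\subset U_g$ a nonempty basic open set. Treat them in turn.

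Suppose the losses have been chosen through date $n$. The continuation in the extension property is uniquely myopic, either for a loss (4.1) or for the alternating losses $x$ and $1-x$. Follow it until a date $t>\max(n,k)$ at which the expectation is below $1/k$ for some $\theta\in U$. Later choices do not affect this inequality.

For the resulting policy π, each open set $\{\theta:(\pi,\theta)\in O(g,k)\}$ is dense in $U_g$. The proof now ends as in Section 3.4. ■

### 4.2. *The Losses Must Depend on the Prior*

Fix a sequence of continuous losses with unique minimizers at full-support beliefs. By the maximum theorem, its myopic policy varies continuously with the full-support prior. The next result therefore shows that the quantifiers in Theorem 4.2 cannot be reversed. The fixed-point idea is the one behind the neutral measure of Levin (1976).

**PROPOSITION 4.3.** *For any infinite schedule, let $\mu\mapsto\pi(\mu)$ be a continuous map from full-support priors to Π. Then some full-support μ satisfies $\mu_t\Rightarrow\delta_\theta$, $P^{\pi(\mu)}_\theta$ a.s., for every θ.*

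*Proof.* Choose dates $t_k$ and estimators $\hat\theta_k\in\Theta$, based on the experiments through $t_k$, such that $E^\pi_\theta\|\hat\theta_k-\theta\|\le4^{-k}$ for all π and θ. Let $E_k(\mu)$ be the event that $\int\|\zeta-\hat\theta_k\|\,\mu_t(d\zeta)>2^{-k}$ for some $t\ge t_k$. Put
$$h(\mu,\theta)=\sum_{k\ge1}P_\theta^{\pi(\mu)}(E_k(\mu)).$$

Under the prior predictive law, the integral defining $E_k(\mu)$ is a nonnegative martingale for $t\ge t_k$, with mean at most $4^{-k}$. The maximal inequality gives $\int h(\mu,\theta)\,\mu(d\theta)\le1$. Also, $h$ is lower semicontinuous. This is because the probability of each finite history and the posterior after it vary continuously, and the defining inequalities are strict.

Let $\mu^0$ be the uniform prior. For $\tau,\tau'\in P(\Theta)$ define
$$\Phi(\tau,\tau')=\min\Big\{3,\int h\big(\tfrac12(\mu^0+\tau),\theta\big)\,\tau'(d\theta)\Big\}.$$
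Then Φ is lower semicontinuous in τ and concave in $\tau'$, and $\Phi(\tau,\tau)\le2$. The inequality of Fan (1972) states that, for such a function on a compact convex set, some τ satisfies $\Phi(\tau,\tau')\le2$ for all $\tau'$.

Thus $\mu=(\mu^0+\tau)/2$ has $h(\mu,\theta)\le2$ for every θ. Almost surely only finitely many $E_k(\mu)$ occur, and $\hat\theta_k\to\theta$. Hence $\int\|\zeta-\theta\|\,\mu_t(d\zeta)\to0$. ■

## 5. A BANDIT PROBLEM IN WHICH EVERY FULL-SUPPORT PRIOR FAILS

For bandits, Feldman (1990) asks that beliefs about any arm played infinitely often merge with its sample distribution. With linked arms and a noncompact parameter set, a single stationary problem can deny this to all full-support priors. The example is artificial, and its category step is of the kind used by Belot (2013).

There are two Bernoulli arms, and the reward is the outcome. Arm 1 has success probability $u\in[1/3,2/3]$. Arm 2 has success probability $5/6$ if $u$ is rational and $1/6$ otherwise. Give the resulting set of pairs the Euclidean topology. The discount factor is $\alpha\in[0,1)$, where $\alpha=0$ means myopic play.

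**PROPOSITION 5.1.** *For every full-support prior there is a residual set of $u\in[1/3,2/3]$ at which, for every α and every optimal policy, almost surely both arms are played infinitely often and beliefs about arm 2 do not converge.*

*Proof.* Let $Z_n$ be the posterior probability that $u$ is rational, given only the first $n$ outcomes of arm 1. Full support forces atoms at a dense set of rationals. At each of these, $E_uZ_n\to1$ by the consistency theorem of Doob (1949). Since $E_uZ_n$ is continuous in $u$, the sets $\bigcup_{n\ge k}\{u:E_uZ_n>1-1/k\}$ are open and dense. So for a residual set of irrational $u$, $\limsup_nZ_n=1$ a.s. Fix such a $u$.

Let $z_t$ be the actual posterior probability that $u$ is rational. Compare rewards with those under full information. Playing arm 1 forever loses at most $z_t/(2(1-\alpha))$, while playing arm 2 now loses at least $(1-z_t)/6$. The symmetric bounds also hold. So for some $\delta>0$, optimality requires arm 1 when $z_t<\delta$ and arm 2 when $z_t>1-\delta$.

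After $n$ plays of arm 1, with Δ more successes than failures on arm 2,
$$\frac{z_t}{1-z_t}=5^{\Delta}\frac{Z_n}{1-Z_n}.$$
If arm 2 were abandoned, $z_t$ would exceed $1-\delta$ infinitely often. If arm 1 were abandoned, then $\Delta\to-\infty$ and $z_t\to0$. Both contradict optimality, so both arms are played infinitely often.

Any limit of $z_t$ must therefore lie in $[\delta,1-\delta]$. But each play of arm 2 multiplies the odds by 5 or $1/5$, so there is no limit. ■

## 6. CONCLUDING REMARKS

In the demand model, the feasibility of Feldman's proposal depends on what is chosen first. If the rule linking priors to policies is fixed and continuous, an everywhere consistent prior can be fitted to it. If the prior is meant to describe beliefs about demand alone, and so must serve for all objectives, it exists exactly when experimentation is more than logarithmic.

Our losses were designed for the purpose, and the sellers of Section 4 are myopic. We have not determined whether profit maximization can produce the same behavior. Nor do we know whether the losses in Theorem 4.2 can be taken time-invariant.

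## Appendix

*Proof of PROPOSITION 3.5.* Let $0<\varepsilon\le1/3$, to be fixed at the end, and put $\lambda=3\varepsilon\log T$. The threshold for "large $T$", and the constants in $O(\cdot)$, may depend on $\mu,\theta,w,m,\varepsilon$. They do not depend on the policy, the outcomes, or the point $\eta\in G$. We may assume $\lambda\ge1$, and we omit the superscript π.

For $\eta\in G$ write $\eta(x)-\theta(x)=\beta(x-\xi)$, where $\xi=\chi(\eta,\theta)\in(0,1)$. With $r_0=\min_{\eta\in G}\|\eta-\theta\|>0$, we have
$$r_0\le\|\eta-\theta\|\le|\beta|\le2\|\eta-\theta\|.$$

*Step 1: Change of measure.* Let $\nu=w\mu/\int w\,d\mu$ and $M_t=\int L_t\,d\nu$. The ratio $M_t/M_{t-1}$ is the average of the one-period likelihood ratio under the probability proportional to $w\mu_{t-1}$. At a balancing price it equals 1 for both values of $y_t$, by (3.2). At any other price it lies in $[e^{-Kr},e^{Kr}]$. Hence
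$$T^{-\varepsilon}\le M_t\le T^\varepsilon\qquad(t\le T).\tag{A.1}$$
For an event $E$ determined by the first $T$ outcomes, $\int P_\eta(E)\,\nu(d\eta)=E_\theta[1_EM_T]$. So
$$P_\theta(E)\le T^\varepsilon\int P_\eta(E)\,\nu(d\eta).\tag{A.2}$$

*Step 2: A point of $G$ for which the data are typical.* For $\eta\in G$ let $\psi_s=f'_{y_s}(\eta(x_s))$. With all sums over $s\le t$, define
$$A_t=\sum\psi_s,\quad B_t=\sum\psi_s(x_s-\xi),\quad S_t=\sum(x_s-\xi),\quad J_t=\sum(x_s-\xi)^2.$$
Writing $(\beta',\xi')$ for the coordinates of $\eta'$, define also
$$R_\eta=\{\eta'\in G:|\xi'-\xi|\le T^{-1/2},\ |\beta'-\beta|\le1/\log T\},$$
$$X_\eta=\{\zeta\in\Theta:|\chi(\eta,\zeta)-\xi|\le T^{-1/2}\log T\}.$$
Call η *good* for the observed outcomes if the following hold.

(a) For all $t\le T$, both $|A_t|$ and $|\sum(y_s-F(\eta(x_s)))|$ are at most $C\sqrt{\lambda T}$, and $|B_t|\le C\sqrt{\lambda(1+J_t)}$.

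(b) $\nu(R_\eta)\ge T^{-1/2}e^{-\lambda}$.

(c) $\mu(X_\eta)\le T^{-1/2}e^{\lambda}$.

Under $P_\eta$ the three sums in (a) are martingales. By Lemma 2.1, (a) fails with $P_\eta$ probability $O(\log T)e^{-\lambda}$.

For (b), divide the range of $(\xi,\beta)$ into $O(T^{1/2}\log T)$ cells with sides $T^{-1/2}$ and $1/\log T$. If (b) fails, the cell of η has mass below $T^{-1/2}e^{-\lambda}$. Such cells have total ν-mass $O(\log T)e^{-\lambda}$.

For (c), regularity gives $\int\mu(X_\eta)\,\nu(d\eta)=O(T^{-1/2}\log^3T)$. By Markov's inequality, (c) fails on a set of ν-mass $O(\log^3T)e^{-\lambda}$.

Now apply (A.2) to the event that no $\eta\in G$ is good. Its $P_\theta$ probability is $O(\log^3T)T^{-2\varepsilon}$. By Lemma 2.1 under $P_\theta$, outside a further event of probability $O(\log T)T^{-3\varepsilon}$ we have

(d) $|\sum(y_s-F(\theta(x_s)))|\le C\sqrt{\lambda T}$ for all $t\le T$.

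Thus, for large $T$, with $P_\theta$ probability at least $1-T^{-\varepsilon}$, (d) holds and a good η exists. Fix such outcomes, such an η, and $t\in[T/2,T]$. The rest of the proof is deterministic.

*Step 3: Expansion about η.* Put $H=\log L_t(\eta)$. For $\zeta\in\Theta$ write
$$\zeta(x)-\eta(x)=a+b(x-\xi),\qquad q=\sum(a+b(x_s-\xi))^2=ta^2+2abS_t+b^2J_t.$$
Taylor's theorem gives
$$-Cq\le\log L_t(\zeta)-H-aA_t-bB_t\le-cq.$$
We also have
$$Ta^2/4+b^2J_t-4b^2S_t^2/T\ \le\ q\ \le\ 2(Ta^2+b^2J_t).$$
By (a) and the boundedness of $b$, for $0<\delta\le1$,
$$|aA_t|+|bB_t|\le\delta(Ta^2+b^2J_t)+C\lambda/\delta.$$
Taking δ to be a small constant yields
$$\log L_t(\zeta)-H\ge-C(Ta^2+b^2J_t+\lambda),\tag{A.3}$$
$$\log L_t(\zeta)-H\le-c(Ta^2+b^2J_t)+C\lambda+Cb^2S_t^2/T.\tag{A.4}$$
When $a=0$ we have $q=b^2J_t$, and the last term of (A.4) can be omitted.

*Step 4: Bounds on $H$, $J_t$ and $S_t$.* Take $\zeta=\theta$, so that $a=0$, $b=-\beta$ and $L_t(\zeta)=1$. Then
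$$c\beta^2J_t-C\lambda\le H\le C(\beta^2J_t+\lambda).\tag{A.5}$$

Next take $\zeta=\eta'\in R_\eta$. Here $a=\beta'(\xi-\xi')$ and $b=\beta'-\beta$, so $Ta^2\le C$ and $|b|\le1/\log T$. Exponentiate (A.3) and integrate over $R_\eta$ with respect to ν. Using (b) and $M_t\le T^\varepsilon$, we obtain
$$H\le\tfrac12\log T+C\lambda+CJ_t/\log^2T.$$
Combined with (A.5), this gives $J_t\le Cr_0^{-2}\log T\le\log^2T$ for large $T$. Consequently
$$-C\lambda\le H\le\tfrac12\log T+C\lambda.\tag{A.6}$$

Since $\eta(\xi)=\theta(\xi)$ and $F$ is $C^2$,
$$\big|F(\eta(x))-F(\theta(x))-\beta F'(\theta(\xi))(x-\xi)\big|\le C(x-\xi)^2.$$
Sum this over the prices charged, and use (a), (d) and $F'\ge c$. For large $T$ the result is
$$|\beta S_t|\le C(\sqrt{\lambda T}+J_t)\le C\sqrt{\lambda T}.\tag{A.7}$$

*Step 5: The likelihood on $W$.* Put $v=b^2/\beta^2$. Insert (A.7) and the upper bound in (A.5) into (A.4). For a constant $\kappa\in(0,1]$ depending only on $F$ and Θ, this gives
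$$\log L_t(\zeta)\le(1-\kappa v)H-cTa^2+C\lambda(1+v).$$
For $\zeta\in W$, (3.3) gives $|b|\le2\|\zeta-\eta\|\le2m|\beta|$, so $v\le4m^2$. Use the upper bound in (A.6) when $\kappa v\le1$, and the lower bound otherwise. Then
$$L_t(\zeta)\le T^{(1-\kappa v)_+/2}\exp(-cTa^2+Cm^2\lambda)\qquad(\zeta\in W).\tag{A.8}$$

Let $W_1$ consist of those $\zeta\in W\cap X_\eta$ with $|b|\ge|\beta|/(4m)$. On $W_1$ we have $v\ge1/(16m^2)$. So (A.8) and (c) give
$$\int_{W_1}L_t\,d\mu\le T^{-\kappa/(32m^2)}e^{Cm^2\lambda}.$$

Now let $\zeta\in W\setminus W_1$. By (3.3), $|a|+|b|\ge\|\zeta-\eta\|\ge|\beta|/(2m)$. If $|b|<|\beta|/(4m)$, it follows that $|a|\ge r_0/(4m)$. Otherwise $\zeta\notin X_\eta$, and
$$|a|=|b|\,|\xi-\chi(\eta,\zeta)|\ge\frac{r_0}{4m}T^{-1/2}\log T.$$
In either case $Ta^2\ge(r_0/4m)^2\log^2T$. By (A.8), the integral of $L_t$ over $W\setminus W_1$ decays faster than any power of $T$. Hence, for large $T$,
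$$\int_WL_t\,d\mu\le T^{-\kappa/(32m^2)+C_1m^2\varepsilon},$$
where $C_1$ depends only on $F$ and Θ.

Finally, (A.1) gives $\int L_t\,d\mu\ge M_t\int w\,d\mu\ge T^{-2\varepsilon}$ for large $T$. With
$$\varepsilon(m)=\frac{\kappa}{32m^2(C_1m^2+3)},$$
the last two bounds yield $\mu_t(W)\le T^{-\varepsilon}$. ■
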